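# Depth Separation in Classification with Norm-Bounded Infinite-Width Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove an exponential depth separation in classification error for infinite-width ReLU networks learned by minimizing the norm of the weights. We exhibit a noiseless distribution in dimension $O(d)$ on which maximum-margin depth-3 networks become accurate after polynomially many samples, while maximum-margin depth-2 networks stay arbitrarily close to random guessing at every sample size between $d^{C}$ and $e^{cd}$. The failure extends to the whole depth-2 regularization path of the squared hinge loss. Known separations in squared loss do not imply this result, because a network can have the correct sign without approximating the label. Our proof instead determines, with the sharp leading constant, how a depth-2 network trades training loss against norm when samples far outnumber dimensions. It also gives the asymptotically exact norm needed to memorize random labels.

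## 1 Introduction

An overparameterized network can fit its training set in many ways, and the norm of its weights is a standard account of which fit is chosen. That account is best supported for classifiers. Logistic regression with vanishing weight decay maximizes the margin relative to the norm (Wei et al., 2019). Under convergence and regularity assumptions, so does gradient flow on infinitely wide depth-2 networks (Chizat and Bach, 2020).

Parkinson et al. (2024) asked what depth contributes once width is unlimited and only the norm is controlled. They compare two learners: Alice, who minimizes the norm at depth 2, and Bob, who does so at depth 3. Building on separations in approximation (Eldan and Shamir, 2016; Daniely, 2017), they find a regression problem on which Bob needs polynomially many samples and Alice needs exponentially many.

Does Bob keep this advantage when only the *sign* of the prediction is scored? Taking a sign acts much like an extra layer. For example, the indicator of a ball is hard to approximate accurately at depth 2 (Safran and Shamir, 2017), although the sign of a small depth-2 network classifies it well. Separations in $L^2$, which now extend to all depths in terms of width (Safran, 2026), therefore do not settle the question. Nor do lower bounds for threshold circuits (Hajnal et al., 1993; Forster et al., 2001), which require the sign to be correct on every input.

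We know of no superpolynomial lower bound on the size of a depth-2 network that correctly classifies 99% of a distribution having inverse-polynomial depth-3 margin. The natural matrix approach, sign-rank rigidity, runs into open problems in circuit complexity (Alman and Williams, 2017).

We show that the question about *learning* can be answered without such a bound.

**Theorem 1.1** (Depth Separation in Classification, Informal). *There is a family of noiseless distributions on which the maximum-margin depth-3 network has error $\mathrm{poly}(d)/\sqrt m$ after $m$ samples, while the maximum-margin depth-2 network has error at least $49\%$ whenever $d^C\le m\le e^{cd}$.*

This follows from a description of what Alice does learn.

**Theorem 1.2** (What Depth 2 Learns, Informal). *Suppose the input consists of irrelevant coordinates on a sphere and informative coordinates at a polynomially smaller scale. Suppose also that a small depth-2 network $f^*$, with $|f^*|\le1/2$, leaves a residual uncorrelated with every ReLU unit. Then Alice's network is close to $f^*$ plus a function of the irrelevant coordinates.*

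The proof starts from the observation that Alice memorizes what she cannot predict. We show that the price of memorization is a fixed multiple of the root mean square of the residual, up to a factor arbitrarily close to one. Any departure from $f^*$ in the informative coordinates enlarges the residual and so raises this price.

One possibility remains: her output could be tiny and still have the right sign. We exclude it by adding an easy feature that is barely correlated with the label. Alice must use that feature to reach the optimal norm, and its contribution overwhelms any tiny signal.

The paper makes two contributions.

1. It gives an exponential depth separation for maximum-margin learning in the zero-one loss, with a gap between near-perfect and near-chance prediction.
2. It gives a sharp analysis of norm-minimizing depth-2 networks with up to exponentially many samples. The analyses of memorizing maximum-margin networks closest to ours take the dimension to exceed the sample size (Frei et al., 2023; Kornowski et al., 2023).

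### 1.1 Outline

Section 2 defines the networks and their cost. Section 3 states two estimates on memorization, and Section 4 defines the learning rules. The formal theorems appear in Section 5 and are proved in Sections 6 and 7. Section 8 discusses limitations. Appendix A proves the technical lemmas.

### 1.2 Notation

The sample $S$ consists of $m$ independent pairs $(x_i,y_i)$ with $y_i\in\{\pm1\}$. We write $\mathbb E_S$ for the empirical mean, and $\|h\|_S$ and $\|h\|$ for the empirical and population $L^2$ norms. Set
$$\operatorname{err}(f)=\mathbb P(yf(x)\le0),\qquad \mathcal L_S(f)=\mathbb E_S[1-yf(x)]_+^2 .$$

Fix $\delta\in(0,1/100)$. We call $(d,m)$ *admissible* if
$$d\ge d_\delta,\qquad d^{C_\delta}\le m\le e^{c_\delta d}.$$
Here $C_\delta$ is chosen sufficiently large, $c_\delta>0$ sufficiently small, and then $d_\delta$ sufficiently large. All lemmas concern admissible pairs.

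The constants in $C$, $c$, $O(\cdot)$ and $\asymp$ are absolute. The symbol $o(1)$ refers to $d\to\infty$, uniformly over admissible $m$, and *with high probability* means with probability $1-o(1)$. Throughout, $\eta=d^{-8}$.

## 2 Norm-Based Control in Infinite-Width Classifiers

A depth-$L$ network computes
$$f_\phi(x)=w_L^\top[W_{L-1}\cdots[W_1(x,1)]_+\cdots]_+ ,$$
with arbitrary finite hidden widths. As usual in margin theory, biases enter through the constant input coordinate, which makes the network homogeneous in its weights. Let $\mathcal N_L$ be the set of these functions, and define the *representation cost*
$$R_L(f)=\inf\{\|\phi\|^2/L:\ f_\phi=f\}.$$

A *unit* is a function $[w\cdot(x,1)]_+$ with $\|w\|=1$. Rescaling weights gives two standard descriptions of the cost (Neyshabur et al., 2015). First, $R_2(f)$ is the infimum of $\sum_j|a_j|$ over representations $f=\sum_ja_jh_j$ by units. Second, $R_3(f)^{3/2}$ is the infimum of the product of the three Frobenius norms.

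## 3 The Norm Needed to Memorize

Bubeck et al. (2020) showed that the depth-2 cost of memorizing $m$ generic points is about $\sqrt m$, up to logarithmic factors. Our argument needs upper and lower bounds whose ratio approaches one.

Let $z_1,\dots,z_m$ be independent and uniform on $\mathbb S^{d-1}$. Let $N_j$ be the dimension of the spherical harmonics of degree $j$, and let $\Pi_{>n}$ project onto degrees greater than $n$. For $w\in\mathbb S^{d-1}$ and $|t|\le1$, put
$$\varphi_{w,t}(z)=[w\cdot z-t]_+,\qquad s_n=\max_t\|\Pi_{>n}\varphi_{w,t}\|.$$
Define
$$k=\max\{j:N_j\le m\},\qquad k_-=\lfloor(1-\delta)k\rfloor,\qquad k_+=\lceil(1+\delta)k\rceil,$$
and
$$\Lambda=\frac{\sqrt m}{s_k\sqrt{d\log k}}\asymp\frac{k^{3/4}\sqrt m}{\sqrt{\log k}}.$$
The last estimate is proved in Appendix A.1.

**Lemma 3.1.** *Let $r_1,\dots,r_m$ be i.i.d. and independent of the $z_i$, with mean $0$, variance $1$ and $|r_i|\le2$. With high probability, some $F\in\mathcal N_2$ satisfies $F(z_i)=r_i$ for all $i$ and $R_2(F)\le(1+O(\delta))\Lambda$.*

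**Lemma 3.2.** *With high probability over the $z_i$, the following holds for every sequence of independent random variables $T_i$ with $\mathbb ET_i=0$, $\mathbb ET_i^2\le1$ and $|T_i|\le8$:*
$$\mathbb E_T\sup_{w,t}\Big|\frac1m\sum_iT_i\,(\Pi_{>k_-}\varphi_{w,t})(z_i)\Big|\le\frac{1+O(\delta)}{\Lambda}.$$

The proofs are in Appendices A.3 and A.2. The bounds match for the following reason. Polynomials of degree below $k_-$ are too few to memorize the sample. Once they are removed, units at an angle much larger than $k^{-1/2}$ are almost uncorrelated. The best correlation with noise thus behaves like the largest of $k^{d/2}$ independent Gaussians, as in the random energy model of Derrida (1981).

## 4 Infinite-Width Margin-Based Learning Rules

**Definition 4.1.** For $\alpha\ge1$, a function $f\in\mathcal N_L$ is an *$\alpha$-max-margin network* if $y_if(x_i)\ge1$ for all $i$, and $R_L(f)$ is at most $\alpha$ times the infimum of $R_L$ under these constraints.

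Following Parkinson et al. (2024), we also let Alice choose her regularization strength with knowledge of the distribution.

**Definition 4.2.** The *Pareto frontier* $\mathcal P_2(S)$ consists of those $f\in\mathcal N_2$ for which no other depth-2 network improves one of $\mathcal L_S(f)$ and $R_2(f)$ without worsening the other.

The frontier contains every minimizer of $\mathcal L_S+\lambda R_2$ for every $\lambda>0$. Its zero-loss end consists of the exact maximum-margin networks. Our lower bound covers the entire frontier, while Bob needs only a constant-factor approximation to the maximum margin.

## 5 Main Results: Norm-Based Depth Separation in Classification

**Theorem 5.1** (Depth Separation in Classification). *For every $\varepsilon\in(0,1/2)$ there are $\delta>0$ and distributions $\mathscr D_d$, with inputs in the ball of radius $2$ in $\mathbb R^{3d+1}$ and labels determined by the inputs, such that the following hold.*

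1. *If $d^{C_\delta}\le m\le e^{c_\delta d}$, then with high probability every $g\in\mathcal P_2(S)$ and every $(1+\delta)$-max-margin depth-2 network $g$ satisfies*
$$\operatorname{err}(g)\ge\tfrac12-\varepsilon.$$
2. *For all $m$, $\alpha\ge1$ and $p\in(0,1)$, with probability at least $1-p$ every $\alpha$-max-margin depth-3 network $f$ satisfies*
$$\operatorname{err}(f)=O\Big(\frac{\alpha^{3/2}d^{11}+\sqrt{\log(1/p)}}{\sqrt m}\Big).$$

**Theorem 5.2** (Loss–Norm Trade-off at Depth 2). *Let $(\omega,y)$ have any distribution with $\omega$ in the unit ball of $\mathbb R^{2d+1}$ and $y\in\{\pm1\}$. Let $x=(z,\eta\omega)$, where $z$ is independent of $(\omega,y)$ and uniform on $\mathbb S^{d-1}$. Suppose a depth-2 network $f^*(\omega)$ has $R_2(f^*)\le d$ and $|f^*|\le1/2$ almost surely, and that $r=y-f^*(\omega)$ satisfies*
$$\mathbb Er=0,\qquad |\mathbb E[r\,h(\omega)]|\le2^{-d/4}\quad\text{for every unit }h. \tag{1}$$
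*Put $\ell^*=\mathbb Er^2$. For admissible $(d,m)$, the following hold with high probability.*

1. *For every $\theta\in[0,1]$ there is $g_\theta\in\mathcal N_2$ with*
$$\mathcal L_S(g_\theta)=\theta^2\mathcal L_S(f^*),\qquad R_2(g_\theta)\le\big((1-\theta)\sqrt{\ell^*}+O(\delta)\big)\Lambda.$$
2. *For every $g\in\mathcal N_2$ there is a function $\kappa(z)$ with*
$$\sqrt{\mathcal L_S(g)}+\frac{R_2(g)}{\Lambda}\ \ge\ \sqrt{\ell^*}+\frac13\,\mathbb E\min\Big\{\big(g(x)-f^*(\omega)-\kappa(z)\big)^2,\frac14\Big\}-O(\delta). \tag{2}$$

Taking $\omega=0$ and $f^*=0$ gives the cost of memorization.

**Corollary 5.3.** *For uniform points on the sphere with independent uniform labels, the least depth-2 cost of attaining margin $1$ is $(1\pm O(\delta))\Lambda$ with high probability.*

**Remark 5.4.** For *linear* predictors, it is known that maximizing the margin with many irrelevant coordinates implicitly minimizes a squared hinge loss (Shamir, 2022; Zhou et al., 2022). Sagawa et al. (2020) showed that cheap memorization can make such predictors rely on a spurious feature. We borrow both ideas. In Theorem 5.2 the features are learned and non-Gaussian, and there are far too few coordinates to memorize linearly.

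## 6 Proof of Depth Separation in Classification

Define $\mathscr D_d$ as follows.

- Draw $u$ uniformly from $[-\varepsilon,\varepsilon]$.
- Set $y=1$ with probability $(1+u)/2$, and $y=-1$ otherwise.
- Draw $\xi=(\xi^{(1)},\xi^{(2)})\in\{0,1\}^{2d}$ uniformly subject to $(-1)^{\langle\xi^{(1)},\xi^{(2)}\rangle}=y$.
- Put $\omega=(u,\xi/(2\sqrt d))$ and $x=(z,\eta\omega)$, with $z$ independent and uniform on $\mathbb S^{d-1}$.

The label is the inner product modulo two, the hard function of Hajnal et al. (1993).

### 6.1 Proof of Theorem 5.1, Part 1

**Checking the hypothesis.** Write $\mathbb E_\pm$ for expectation over $\xi$ given $y=\pm1$. The Hadamard matrix has operator norm $2^{d/2}$. Hence, for uniform $\xi$, the sign $(-1)^{\langle\xi^{(1)},\xi^{(2)}\rangle}$ has correlation at most $2^{-d/2}$ with every function $e^{i\,v\cdot\xi}$.

On $[-2,2]$, the ReLU agrees with a continuous piecewise linear periodic function, whose Fourier series converges absolutely. Also, each label occupies a fraction $1/2+O(2^{-d})$ of the cube. Therefore every unit $h$, with its other inputs fixed, satisfies
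$$|\mathbb E_+h-\mathbb E_-h|=O(2^{-d/2}). \tag{3}$$
Since $\mathbb E[(y-u)h\mid u]=\frac{1-u^2}{2}(\mathbb E_+h-\mathbb E_-h)$, Theorem 5.2 applies with $f^*=u$.

As a function of $x$, we have $u=\eta^{-1}[\eta u+\eta]_+-1$, which costs at most $R_u:=(1+2\eta)/\eta$. With high probability, $\mathcal L_S(u)=\ell^*+o(1)$.

The zero network has error $1$. We show that every other $g$ under consideration has a positive multiple $\tilde g$ such that, for some $\kappa$,
$$\mathbb E\min\{(\tilde g-u-\kappa(z))^2,1/4\}=O(\delta). \tag{4}$$

**Max-margin networks.** Comparison with $g_0$ from Theorem 5.2 bounds the left side of (2) by $\sqrt{\ell^*}+O(\delta)$. This gives (4).

**Pareto points with $R_2(g)\ge(1-\delta)R_u$.** Comparison with $(1-\delta)u$ gives $\sqrt{\mathcal L_S(g)}\le\sqrt{\mathcal L_S(u)}+\delta$. Let $\theta=\min\{1,\sqrt{\mathcal L_S(g)/\mathcal L_S(u)}\}$. Then $\mathcal L_S(g_\theta)\le\mathcal L_S(g)$, so Pareto optimality forces $R_2(g)\le R_2(g_\theta)$. The left side of (2) is again at most $\sqrt{\ell^*}+O(\delta)$, which gives (4).

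**Pareto points with $a:=R_2(g)/R_u\in(0,1-\delta)$.** Write $g=\sum_ja_jh_j$ with $A:=\sum_j|a_j|\le(1+\eta)R_2(g)$, and put $\bar a=\eta A=a(1+O(\eta))$. Pareto optimality gives $\mathcal L_S(g)\le\mathcal L_S(au)$. By convexity of the loss,
$$\mathbb E_S[(y-au)(g-au)]\ge0.$$

By symmetrization and contraction, the expected suprema over units of $|(\mathbb E_S-\mathbb E)[yh]|$ and $|(\mathbb E_S-\mathbb E)[uh]|$ are $O(m^{-1/2})$. Both suprema are thus at most $\eta^2$ with high probability. Using $y-au=r+(1-a)u$ and (1), we obtain
$$\mathbb E[u(\bar au-g)]\le O(\eta\bar a/\delta).$$
By (3), the same bound holds for the expectation $\bar{\mathbb E}$ under which $z,u,\xi$ are independent with their given marginals. Integration by parts in $u$ yields
$$\bar{\mathbb E}\big[\tfrac12(\varepsilon^2-u^2)(\bar a-\partial_ug)\big]\le O(\eta\bar a/\delta).$$

Let $w_{j,u}$ be the weight of $h_j$ on the coordinate $\eta u$. Pointwise,
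$$0\le\eta\sum_j|a_j|(1-|w_{j,u}|)\le\bar a-\partial_ug\le2\bar a.$$
It follows that $\bar{\mathbb E}[\bar a-\partial_ug]=o(\bar a)$. The weights of $h_j$ on $\xi$ have norm at most $\sqrt{2(1-|w_{j,u}|)}$. By Cauchy–Schwarz, setting $\xi=0$ therefore changes $g$ by $o(\bar a)$, uniformly. Thus
$$\bar{\mathbb E}\,|g(x)-g(z,0)-\bar au|=o(\bar a).$$
The true distribution has density at most $3/2$ with respect to the independent one, so (4) holds for $\tilde g=g/\bar a$.

**From (4) to classification error.** Put $\tau=\delta^{1/3}$. By (4), $|\tilde g-u-\kappa(z)|>\tau$ with probability $O(\tau)$. Since $u$ is independent of $z$, we have $|u+\kappa(z)|\le\tau$ with probability at most $\tau/\varepsilon$. Outside these events, $g$ has the sign of $u+\kappa(z)$.

Every classifier depending only on $(z,u)$ has error at least $(1-\varepsilon)/2$. Hence
$$\operatorname{err}(g)\ge\frac{1-\varepsilon}2-O(\delta^{1/3}/\varepsilon),$$
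and it suffices to take $\delta$ to be a small multiple of $\varepsilon^6$. ∎

### 6.2 Proof of Theorem 5.1, Part 2

The first hidden layer computes a constant and the values $[\xi^{(1)}_i+\xi^{(2)}_i-1]_+$, whose sum is $n=\langle\xi^{(1)},\xi^{(2)}\rangle$. The remaining layers compute
$$y=1-2[n]_++4\sum_{j=1}^{d-1}(-1)^{j+1}[n-j]_+.$$
The three Frobenius norms are $O(d/\eta)$, $O(d^{3/2})$ and $O(d^{1/2})$. Every $\alpha$-max-margin network therefore has a representation whose product of norms is $O(\alpha^{3/2}d^{11})$.

On inputs of bounded norm, depth-3 networks with product at most $\Gamma$ have Rademacher complexity $O(\Gamma/\sqrt m)$ (Neyshabur et al., 2015, Theorem 1). With probability at least $1-p$, every function in a class that has margin $1$ on the sample has error at most a constant times the Rademacher complexity plus $O(\sqrt{\log(2/p)/m})$ (Bartlett and Mendelson, 2002). The claim follows. ∎

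## 7 Proof of the Loss–Norm Trade-off

We write $g(z,\omega)$ for $g(z,\eta\omega)$, and $\mathbb E_\omega$ for expectation over $(\omega,y)$ with $z$ fixed. Note that $yr\in[1/2,3/2]$. By (1), $|\mathbb E[rf^*]|\le\delta$, so
$$\ell^*=1-\mathbb E(f^*)^2-2\mathbb E[rf^*]\in[0.7,1.1].$$

### 7.1 Proof of Theorem 5.2, Part 1

Apply Lemma 3.1 to the values $r_i/\sqrt{\ell^*}$, and set $g_\theta=f^*(\omega)+(1-\theta)\sqrt{\ell^*}F(z)$. Then $1-y_ig_\theta(x_i)=\theta y_ir_i\ge0$, which gives the stated loss. As a function of $x$, the term $f^*$ costs at most $d/\eta\le\delta\Lambda$. ∎

### 7.2 Proof of Theorem 5.2, Part 2

We may assume $\mathcal L_S(g)\le4$ and $R_2(g)\le2\Lambda$, since otherwise (2) is immediate. Then $g$ belongs to
$$\mathcal B=\{g\in\mathcal N_2:R_2(g)<d\sqrt m\}.$$
For $g\in\mathcal B$, define
$$G(z)=\mathbb E_\omega\, g(z,\omega),\qquad \Delta=g-G.$$
The part $G$ can memorize the sample. The part $\Delta$ ranges over a class small enough for a union bound. For each possible $\Delta$, we construct multipliers that certify a lower bound on the cost of $G$.

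**Step 1: Two inequalities for fixed $z$.** Let $h=g(z,\cdot)+b$ with $g\in\mathcal B$ and $b\in\mathbb R$. By (1), $|\mathbb E_\omega[rh]|\le\delta$. Writing $rh=(yr)(yh)$ gives $\mathbb E_\omega[yh]_+\le3\,\mathbb E_\omega[-yh]_++2\delta$. Thus
$$\mathbb E_\omega|h|\le4\,\mathbb E_\omega[1-yh]_++1. \tag{5}$$

Let $\rho$ be the convex function with $\rho(0)=0$ and $\rho'(v)=\min\{[v]_+,2\}$. It satisfies
$$[v]_+-\tfrac12\le\rho(v)\le2[v]_+,\qquad v\rho'(v)=\rho(v)+\tfrac12\rho'(v)^2. \tag{6}$$
Expand $\rho$ around $1-yf^*=yr$. Since $\rho''=1$ within distance $1/2$ of that point,
$$2\,\mathbb E_\omega\,\rho(1-yh)\ge\ell^*+\mathbb E_\omega\min\{(h-f^*)^2,1/4\}-4\delta. \tag{7}$$

**Step 2: A finite cover.** By Lemma A.5, with high probability every $g$ under consideration lies in the deterministic class
$$\mathcal G=\{g\in\mathcal B:\ \mathbb E[1-yg]_+^2\le Cd^7\}.$$
For $g\in\mathcal G$, inequality (5) gives $\|G\|=O(d^{7/2})$. A second application of Lemma A.5 shows that, with high probability over the $z_i$,
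$$\|G\|\le d^4\quad\text{and}\quad\|G\|_S\le d^4\qquad\text{for all }g\in\mathcal G. \tag{8}$$

By Lemma A.4, there is a deterministic set $\mathcal G'\subseteq\mathcal G$ with
$$\log|\mathcal G'|\le C\delta^{-2}d^{-10}m \tag{9}$$
such that every $g\in\mathcal G$ has some $g'=G'+\Delta'\in\mathcal G'$ with $\|\Delta-\Delta'\|_\infty\le\delta$.

**Step 3: The multipliers.** Fix $g'\in\mathcal G'$. For each $z$, let $b(z)$ be the least minimizer of
$$b\mapsto2\,\mathbb E_\omega\,\rho\big(1-y(g'+b)\big),$$
and let $\ell(z)$ be the minimum. A minimizer exists because both labels have positive probability. Put $v=1-y(g'+b(z))$ and $\mu(z)^2=\mathbb E_\omega\rho'(v)^2$. Also put
$$\nu(z)=\mathbb E_\omega[1-yg']_+,\qquad Z=\{z:\nu(z)\le d^4/\delta\}.$$
Markov's inequality gives $\mathbb P(Z)\ge1-\delta$. Define
$$T=\mathbf 1_Z(z)\,\frac{y\,\rho'(v)}{\max\{\mu(z),1/4\}}.$$
The first-order condition for $b(z)$ gives $\mathbb E_\omega T=0$. Moreover, $\mathbb E_\omega T^2\le1$, $|T|\le8$ and $yT=|T|$.

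For $z\in Z$, the identity in (6) gives
$$\mathbb E_\omega[|T|v]=\frac{\ell(z)+\mu(z)^2}{2\max\{\mu(z),1/4\}}\ge\sqrt{\ell(z)}.$$
When $\mu(z)\ge1/4$, this is the AM–GM inequality. Otherwise it follows from $\ell(z)\ge1/4$, which holds by (7).

Consider
$$X=T(y-\Delta')=|T|v+T\cdot(b+G').$$
The last term has mean zero. Applying (7) once more,
$$\mathbb EX\ge\sqrt{\ell^*}+\tfrac13\,\mathbb E\min\{(g'+b-f^*)^2,1/4\}-O(\delta). \tag{10}$$

**Step 4: Concentration.** By (6) and the minimality of $b(z)$, we have $\mathbb E_\omega[v]_+\le2\nu(z)+1/2$. Apply (5) to $g'$ and to $g'+b$. On $Z$, this bounds $|G'|$, $|b+G'|$ and hence $|b|$ by $Cd^4/\delta$. Since $|T|v\ge0$ and $[v]_+\le[1-yg']_++|b|$, it follows that
$$X\ge-Cd^4/\delta,\qquad \mathbb EX^2\le Cd^8/\delta^2.$$

A nonnegative variable $Y$ satisfies $\mathbb P(\mathbb E_SY\le\mathbb EY-t)\le\exp(-mt^2/(2\mathbb EY^2))$ (Maurer, 2003). Apply this to a shift of $X$, and apply Hoeffding's inequality to $T^2$. Except with probability $2\exp(-c\delta^4m/d^8)$,
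$$\mathbb E_SX\ge\mathbb EX-\delta,\qquad\|T\|_S\le1+\delta. \tag{11}$$

Next, condition on points $z_i$ satisfying (8) and Lemma 3.2. For $R\in\{\delta\Lambda,2\delta\Lambda,\dots,\lceil3/\delta\rceil\delta\Lambda\}$, let
$$U_R=\sup\{\mathbb E_S[TG]:\ g\in\mathcal G,\ R_2(g)<R\}.$$
The values $T_i$ are conditionally independent and satisfy the hypotheses of Lemma 3.2.

Split $G$ at degree $k_-$. Its high-degree part lies in $R$ times the closed absolutely convex hull of the functions $\Pi_{>k_-}\varphi_{w,t}$. For its low-degree part, expand in an orthonormal basis and use Cauchy–Schwarz, (8), and fact (H4) of Appendix A.1. Together with Lemma A.2, this gives
$$\mathbb EU_R\le(1+O(\delta))\frac R\Lambda+d^4\Big(\frac1m\sum_{j\le k_-}N_j\Big)^{1/2}\le\frac R\Lambda+O(\delta).$$

By (8), $U_R$ is a convex, $(d^4/\sqrt m)$-Lipschitz function of $(T_i)$. A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Boucheron et al., 2013, Theorem 6.10). Hence $U_R\le\mathbb EU_R+\delta$ except with probability $\exp(-c\delta^2m/d^8)$.

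By (9), we can take a union bound over $\mathcal G'$ and $R$. With high probability, every $g'\in\mathcal G'$ then satisfies (11) and
$$\mathbb E_S[TG]\le R_2(g)/\Lambda+O(\delta)\qquad\text{for all }g\in\mathcal G\text{ with }R_2(g)\le2\Lambda. \tag{12}$$

**Step 5: Conclusion.** Given $g$, choose $g'$ as in Step 2. Since $T(y-g)=|T|(1-yg)$, inequalities (11) and (12) give
$$\mathbb E_SX=\mathbb E_S[T(y-g)]+\mathbb E_S[TG]+\mathbb E_S[T(\Delta-\Delta')]\le\sqrt{\mathcal L_S(g)}+\frac{R_2(g)}\Lambda+O(\delta).$$
Put $\kappa=G-G'-b$. Then $g-\kappa$ differs from $g'+b$ by at most $\delta$. Combining the last display with (10) and (11) proves (2). ∎

## 8 Conclusion

The exponential benefit of a third layer under norm control persists when only classification error is measured. Studying the learning rule directly lets us prove this without the corresponding lower bound in approximation, because near-optimality of the norm determines how the network uses the informative coordinates.

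Several limitations remain. We do not rule out a small depth-2 classifier that lies away from the regularization path. The distribution has irrelevant coordinates at a polynomially larger scale than the informative ones, and we have not optimized that polynomial. The sharp analysis begins at a large polynomial sample size. Finally, Theorem 5.2 leaves the function $\kappa(z)$ undetermined. Showing that it vanishes would identify the maximum-margin predictor completely.

## A Technical Lemmas & Proofs

### A.1 The harmonic expansion of a ReLU unit

Let $P_j$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, normalized by $P_j(1)=1$, and put $p_j=\sqrt{N_j}P_j$. Recall that
$$N_j=\frac{2j+d-2}{j+d-2}\binom{j+d-2}{j}.$$
A coordinate of a uniform point has density $A_d(1-t^2)^{(d-3)/2}$ with $A_d\asymp\sqrt d$, and exceeds $t\ge0$ with probability at most $e^{-dt^2/2}$. We use the following standard facts. See Atkinson and Han (2012) for the first four and Mueller and Weissler (1982) for the last.

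- **(H1)** $\mathbb E_z[p_j(w\cdot z)p_l(w'\cdot z)]=\mathbf 1_{j=l}P_j(w\cdot w')$.
- **(H2)** $P_j(q)=\mathbb E(q+i\sqrt{1-q^2}\,Y)^j$, where $Y$ is a coordinate of a uniform point on $\mathbb S^{d-2}$.
- **(H3)** $|P_j'|\le j(j+d-2)/(d-1)$ on $[-1,1]$.
- **(H4)** The squares of an orthonormal basis of the degree-$j$ harmonics sum to $N_j$ at every point.
- **(H5)** A polynomial $h$ of degree at most $n\le d$ satisfies $\|h\|_{L^3}\le2^n\|h\|$.

For $j\ge n$, (H2) gives $|P_j(q)|\le\mathbb E(q^2+(1-q^2)Y^2)^{n/2}$. Splitting according to the size of $Y$ yields, for every $\tau>0$,
$$|P_j(q)|\le e^{-n(1-q^2)/4}+2e^{-(d-1)/4}, \tag{13}$$
$$|P_j(q)|\le(q^2+\tau^2)^{n/2}+2e^{-(d-1)\tau^2/2}. \tag{14}$$

Write $\varphi_{w,t}(z)=\sum_jc_j(t)p_j(w\cdot z)$. The coefficients at $t=0$ are well known (Bach, 2017). We need a bound that is uniform in $t$.

**Lemma A.1.** *For $j\ge2$,*
$$\max_tc_j(t)^2\le Cd^{-1}j^{-5/2}(1+j/d)^{-3/2}.$$
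*For even $j$, $c_j(0)^2$ has this order. Consequently, $s_n^2\asymp n^{-3/2}/d$ for $2\le n\le d$.*

*Proof.* We have $c_j''(t)=A_d(1-t^2)^{(d-3)/2}p_j(t)$. By Rodrigues' formula, $c_j$ is proportional to the $(j-2)$nd derivative of $Q(t)=(1-t^2)^{j+(d-3)/2}$. Differentiating $(1-t^2)Q'+(2j+d-3)tQ=0$ a total of $j-1$ times gives
$$(1-t^2)c_j''+(d-1)tc_j'+\lambda_jc_j=0,\qquad\lambda_j=(j-1)(j+d-1).$$
The function $\lambda_jc_j^2+(1-t^2)(c_j')^2$ has derivative $-2dt(c_j')^2$, so it is largest at zero.

Evaluate the differential equation and its derivative at zero. For even $j$, we get $c_j'(0)=0$ and $c_j(0)=-A_dp_j(0)/\lambda_j$. For odd $j$, we get $c_j(0)=0$ and $c_j'(0)=-A_dp_j'(0)/(j(j+d-2))$.

The formula $|P_{2l}(0)|=\prod_{i=1}^l\frac{2i-1}{2i+d-3}$ gives
$$p_{2l}(0)^2\asymp\prod_{i=1}^l\frac{2i-1}{2i}\cdot\frac{2i+d-2}{2i+d-3}\asymp\Big(\frac1l+\frac1d\Big)^{1/2}.$$
For odd $j$, the identity $P_j'(0)=jP_{j-1}(0)$ gives $p_j'(0)^2\asymp j(j+d)\,p_{j-1}(0)^2$. Substitution proves the coefficient bounds, and summation over $j>n$ proves the estimate for $s_n$. ∎

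**Lemma A.2.** *We have $C_\delta-1\le k\le2c_\delta d$ and*
$$m\ge2^{24k},\qquad\sum_{j\le k_-}N_j\le md^{-50},\qquad N_{k_+}\ge md^{50},\qquad s_{k_\pm}=(1+O(\delta))s_k.$$

*Proof.* The sequence $N_j$ is increasing, is at most $d^j$, and is at least $2^j$ for $j\le d-2$. This gives the range of $k$.

For $j<2k$, we have $N_{j+1}/N_j\ge(j+d-2)/(j+1)\ge d/(4k)$. This ratio exceeds $2^{24}$ when $c_\delta$ is small. The function $k\log(d/(4k))$ is increasing on the relevant range, so $(d/(4k))^{\delta k/2}\ge d^{51}$ when $C_\delta$ and $d$ are large. The three inequalities follow.

Finally, Lemma A.1 gives $s_{k_-}^2-s_{k_+}^2\le C\delta k\cdot k^{-5/2}/d=O(\delta)s_k^2$. ∎

### A.2 Correlation with noise: proof of Lemma 3.2

Write $h_{w,t}=\Pi_{>k_-}\varphi_{w,t}$. By (H4) and Lemma A.2, $\|h_{w,t}\|_\infty\le4\sqrt m\,d^{-25}$. For the same reason, $h_{w,t}$ is $\sqrt m$-Lipschitz in each parameter, in supremum norm. We may therefore restrict the supremum to a *fine net* of mesh $m^{-2}$, whose logarithmic size is $O(d^2)$.

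Apply the multiplicative Chernoff bound to the squares of the net functions and of their pairwise differences. A union bound, followed by approximation, shows that with high probability
$$\|h\|_S\le(1+\delta)\|h\|+d^{-10} \tag{15}$$
whenever $h$ is some $h_{w,t}$ or a difference of two such functions. Fix a sample satisfying (15).

By (H1), $\|h_{w,t}-h_{w',t}\|^2=2\sum_{j>k_-}c_j(t)^2(1-P_j(w\cdot w'))$. Thus (H3) and Lemma A.1 give
$$\|h_{w,t}-h_{w',t'}\|\le C\sqrt k\,s_k\|w-w'\|+|t-t'|. \tag{16}$$

We now chain. Round $t$ to a grid of mesh $d^{-10}$. Approximate $w$ in nets of mesh $2^{-l}\delta/\sqrt k$ for $l=0,1,\dots$, stopping once the mesh is below $d^{-10}$.

Including signs, level zero has logarithmic size at most
$$d\log(3\sqrt k/\delta)+O(\log d)\le(1+\delta)\tfrac d2\log k.$$
Bernstein's maximal inequality bounds the expected maximum of $n$ centered sums by $\sqrt{2V\log n}+B\log n$, where $V$ bounds their variances and $B$ their summands. By (15) and Lemma A.2, level zero therefore contributes at most
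$$(1+O(\delta))\,s_k\sqrt{md\log k}$$
to $\mathbb E\sup|\sum_iT_ih_{w,t}(z_i)|$.

At level $l\ge1$, the increments have empirical norm at most $C2^{-l}\delta s_k+d^{-10}$, and their number has logarithm $O(d(l+\log k))$. Hoeffding's maximal inequality bounds their total contribution by $O(\delta)s_k\sqrt{md\log k}+\sqrt m\,d^{-8}$.

The final increments, to the fine net, have empirical norm $O(d^{-10})$ and contribute $O(\sqrt m\,d^{-9})$. Since $s_k\sqrt d\ge cd^{-3/4}$, dividing by $m$ proves the lemma. ∎

### A.3 Interpolants with optimal cost: proof of Lemma 3.1

Let $\sigma=s_{k_+}\ge d^{-2}$, and choose $t$ attaining the maximum that defines it. We may take $t\ge0$, because $\varphi_{w,-t}-\varphi_{-w,t}$ is affine. Since $\sigma^2\le e^{-dt^2/2}$, we have $t=o(1)$. Put
$$\varphi_w=\varphi_{w,t},\qquad\psi_w=\Pi_{>k_+}\varphi_w/\sigma,\qquad\beta^2=(1-4\delta)\,d\log k.$$
For $n\le m$, weight the direction $w$ by
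$$\pi(w)=\prod_{i=1}^n\Big(1+\frac{\beta}{\sqrt m}\,r_i\psi_w(z_i)\Big).$$
These weights favor directions that correlate with the $r_i$. The next lemma shows that they nevertheless look uniform from an independent point. Its proof is a truncated second moment argument of the kind used for spiked tensors (Perry et al., 2020). Below, $\mathbb E_w$ denotes the uniform average over the sphere.

**Lemma A.3.** *Let $\chi_w(z)=\chi(w\cdot z)$ have $L^2$ norm at most $1$, and let $z$ be an independent uniform point. Then*
$$\mathbb E_w[(\pi(w)-1)\chi_w(z)]=J_1+J_2,\qquad\mathbb EJ_1^2\le d^{-40}/m,\quad\mathbb E|J_2|\le m^{-10}.$$

*Proof.* For two directions $w,w'$, write $q=w\cdot w'$, $\pi=\pi(w)$ and $\pi'=\pi(w')$. Let
$$K(q)=\mathbb E_z[\psi_w\psi_{w'}]=\sigma^{-2}\sum_{j>k_+}c_j(t)^2P_j(q).$$
This is a convex combination of the $P_j$, so it obeys (13) and (14) with $k$ in place of $n$.

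*Moments.* Let $Y=\beta r_1\psi_w(z_1)/\sqrt m$, and define $Y'$ likewise from $w'$. By (H5), $\|\psi_w\|_{L^3}\le2d^24^k$. Lemma A.2 then gives $m\,\mathbb E|Y|^3\le d^{-11}$.

For $s\in[0,1]$ and $s'\in\{0,1\}$, the function $|1+Y|^{1+s}|1+Y'|^{s'}$ differs from its second-order Taylor polynomial by $O(|Y|^3+|Y'|^3)$. Near zero this is Taylor's theorem, and elsewhere it holds because the function grows at most cubically. By independence,
$$\mathbb E|\pi|^{1+s}|\pi'|^{s'}\le\exp\Big(\tfrac12s(1+s)\beta^2+(1+s)s'\beta^2|K(q)|+d^{-10}\Big). \tag{17}$$

Let $\bar\pi=\pi\,\mathbf 1\{|\pi|\le e^{(1+\delta)\beta^2/2}\}$. Taking $s=\delta/2$ in (17) gives
$$\mathbb E\big[|\pi-\bar\pi|\,|\pi'|^{s'}\big]\le2\exp\big(-\delta^2\beta^2/8+2s'\beta^2|K(q)|\big). \tag{18}$$
For small $c_\delta$, this is at most $m^{-10}$ if $s'=0$ or if $\beta^2|K(q)|\le1$.

Define $J_1$ using $\bar\pi-1$ and $J_2$ using $\pi-\bar\pi$. The bound on $J_2$ follows. Since $\mathbb E\pi=1$, we also have $|\mathbb E\bar\pi-1|\le m^{-10}$. With $K_\chi(q)=\mathbb E_z[\chi_w\chi_{w'}]\in[-1,1]$,
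$$\mathbb EJ_1^2=\mathbb E_{w,w'}\big[(\mathbb E\bar\pi\bar\pi'-1)K_\chi(q)\big]+O(m^{-10}). \tag{19}$$

We split this integral at $q_0=d^{-2/k}/4$. If $k\ge\log d$, then $q_0\ge e^{-2}/4$. If $k<\log d$, then $\log m=O(\log^2d)$ and $dq_0^2\ge\sqrt d/16$. In both cases, admissibility ensures
$$e^{-\delta dq_0^2/4}\le m^{-11}. \tag{20}$$

*Large overlaps.* By (17) and the truncation,
$$\mathbb E|\bar\pi\bar\pi'|\le2e^{H(q)},\qquad H(q)=\beta^2\min\{|K(q)|,(1+\delta)/2\}.$$
We claim that, for $|q|>q_0$,
$$H(q)\le1+(1-\delta)\frac d2\log\frac1{1-q^2}.$$
There are three cases. The last two use that $k$ is large in terms of $\delta$.

- If $1-q^2\le k^{-(1-\delta)}$, the claim follows from $(1+\delta)(1-4\delta)\le(1-\delta)^2$.
- If $1-q^2>k^{-(1-\delta)}$ and $|q|\ge1/4$, then (13) gives $H(q)\le1+d(\log k)e^{-k^\delta/4}\le1+d/100$, which suffices.
- If $q_0<|q|<1/4$, then (14) with $\tau=q_0$ gives $H(q)\le1+d(\log k)(2q^2)^{k/2}\le1+dq^2/4$, which suffices.

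The density of $q$ is $A_d(1-q^2)^{(d-3)/2}$. By the claim and (20), the region $|q|>q_0$ contributes $O(m^{-10})$ to (19). We also have $\beta^2\,\mathbb P(|q|>q_0)\le m^{-10}$.

*Small overlaps.* For $|q|\le q_0$, inequality (14) with $\tau=q_0$ gives $\beta^2|K(q)|\le1$. By (18),
$$\mathbb E\bar\pi\bar\pi'=\big(1+\beta^2K(q)/m\big)^n+O(m^{-10})=1+\frac nm\beta^2K(q)+O\big(\beta^4K(q)^2+m^{-10}\big).$$
The $P_j$ are orthogonal with $\mathbb EP_j(q)^2=1/N_j$. Hence both $\mathbb E[KK_\chi]$ and $\mathbb EK^2$ lie in $[0,1/N_{k_+}]$. Substituting into (19) and applying Lemma A.2,
$$\mathbb EJ_1^2\le C\beta^4/N_{k_+}+O(m^{-10})\le d^{-40}/m.\qquad∎$$

*Proof of Lemma 3.1.* Take $n=m$ and define
$$F_0(z)=\frac{\sqrt m}{\beta\sigma}\,\mathbb E_w[(\pi(w)-1)\varphi_w(z)].$$

*Cost.* By (17), $\mathbb E(|\pi|-\pi)=O(d^{-10})$. Together with Lemma A.3 for $\chi=1$, this shows that $\mathbb E_w|\pi|\le1+\delta$ with high probability. On the sphere, $\mathbb E_w\varphi_w$ is a constant of size at most $d^{-1/2}$, which one constant unit supplies. Thus $F_0$ is a mixture of units with total weight at most
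$$\frac{\sqrt m}{\beta\sigma}\Big((1+\delta)\sqrt{1+t^2}+d^{-1/2}\Big)\le(1+O(\delta))\Lambda.$$

*Fit.* Let $\pi_i$ be the product $\pi$ with its $i$th factor omitted. Since $\mathbb E_w[\psi_w(z)\varphi_w(z)]=\sigma$,
$$F_0(z_i)-r_i=\frac{\sqrt m}{\beta\sigma}\,\mathbb E_w[(\pi_i-1)\varphi_w(z_i)]+\frac{r_i}\sigma\,\mathbb E_w[(\pi_i-1)\psi_w(z_i)\varphi_w(z_i)].$$
Lemma A.3 applies to both terms, because $0\le\varphi_w\le1$ and $\pi_i$ is independent of $z_i$. Apply Markov's inequality to the sum of squares of the $J_1$ terms and to the sum of absolute values of the $J_2$ terms. With high probability, the residual vector $e=(r_i-F_0(z_i))_i$ satisfies $\|e\|_2\le\sqrt m\,d^{-15}$.

*Exact interpolation.* Choose an even $j\in\{d-1,d\}$. With high probability, $|z_i\cdot z_l|\le1/2$ for all $i\ne l$. By (13), the matrix $\mathbf P=(P_j(z_i\cdot z_l))_{i,l}$ then has off-diagonal entries at most $1/(2m)$ in absolute value. Hence $\mathbf P\succeq I/2$.

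Put $\gamma=\mathbf P^{-1}e$. By (H1),
$$F_1(z)=\frac1{c_j(0)}\,\mathbb E_w\Big[\sum_i\gamma_ip_j(w\cdot z_i)\,\varphi_{w,0}(z)\Big]=\sum_i\gamma_iP_j(z_i\cdot z),$$
so $F_1$ interpolates $e$. By Cauchy–Schwarz and Lemma A.1, its total weight is at most
$$\frac{\sqrt{\gamma^\top\mathbf P\gamma}}{|c_j(0)|}\le Cd^{7/4}\|e\|_2\le\delta\Lambda.$$
Carathéodory's theorem replaces the mixture $F_0+F_1$ by a finite network with the same sample values and no greater total weight. ∎

### A.4 Covering numbers and comparison of norms

We use the class $\mathcal B$ and the decomposition $g=G+\Delta$ from Section 7.2. Covers are taken in supremum norm.

**Lemma A.4.** *At every scale $t\ge\delta/2$, the classes $\{g:g\in\mathcal B\}$ and $\{G:g\in\mathcal B\}$ have covers of logarithmic size at most $Cd^6m/t^2$. The class $\{\Delta:g\in\mathcal B\}$ has a cover of logarithmic size at most $Cd^6\eta^2m/t^2$.*

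*Proof.* We use Maurey's sampling argument. Put $M=d\sqrt m$. Each class consists of combinations, with total weight at most $M$, of atoms $h$, $\mathbb E_\omega h$ or $h-\mathbb E_\omega h$, where $h$ is a unit. The atoms are bounded by $B=2$ in the first two cases and by $B=2\eta$ in the third. They are $O(1)$-Lipschitz in both the input and the weights.

If $t\ge MB$, one ball suffices. Otherwise, take nets of mesh $t/(CM)$ for the inputs and for the weights. Each has logarithmic size $O(d^2)$. Sample $Cd^2(MB/t)^2$ signed atoms with probabilities $|a_j|/M$, assigning the remaining probability to the zero atom. By Hoeffding's inequality on the input net, some such sample approximates the function uniformly within $t/2$.

Rounding the sampled weights to their net adds error at most $t/2$. The number of resulting functions has logarithm at most $Cd^4(MB/t)^2$. ∎

The last lemma is a coarse two-sided form of the optimistic rates of Srebro et al. (2010).

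**Lemma A.5.** *Let $\mathcal H$ be either $\{[1-yg]_+:g\in\mathcal B\}$ or $\{G:g\in\mathcal B\}$. With high probability, every $h\in\mathcal H$ satisfies*
$$\|h\|^2\le C\|h\|_S^2+Cd^7,\qquad\|h\|_S^2\le C\|h\|^2+Cd^7.$$

*Proof.* The functions are bounded by $3d\sqrt m$. For each dyadic $t\in[1,3d\sqrt m]$, take the cover at scale $t$ supplied by Lemma A.4. If $h'$ is within $t$ of $h$, then
$$\{|h|>4t\}\subseteq\{|h'|>2t\}\subseteq\{|h|>t\}.$$
Apply the multiplicative Chernoff bounds to the middle event, and take a union bound over the cover. Except with probability $e^{-d}$, every $h\in\mathcal H$ satisfies
$$\mathbb P(|h|>4t)\le2\,\mathbb E_S\mathbf 1\{|h|>t\}+Cd^6/t^2,$$
together with the same inequality with population and empirical probabilities exchanged. Multiplying by $t^2$ and summing over the $O(d)$ dyadic scales proves both claims. ∎
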